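# Connected Maximum Split Clustering on Minor-Closed Classes: A Dichotomy for Two Clusters, and for Any Fixed Number When Some $K_{3,k}$ Is Excluded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ entities be given, with a dissimilarity for each pair and a graph $H$ recording which entities are contiguous. We seek a partition into $M$ clusters, each connected in $H$, whose split (the least dissimilarity between entities of different clusters) is maximum. Hansen, Jaumard, Meyer, Simeone and Doring proved that this problem is strongly NP-hard when $M$ is part of the input, and polynomial when $H$ is a tree. We fix $M$, let $H$ range over a minor-closed class, and exhibit eight explicit sequences of graphs which govern the complexity. If the class contains one of the sequences entirely, the problem is strongly NP-hard for every $M\ge2$. Otherwise it is polynomial for $M=2$, and also for every fixed $M$ provided the class omits some $K_{3,k}$. The complexity is thus determined on all minor-closed classes for two clusters, and on all minor-closed classes of planar or bounded-genus graphs for any fixed number of clusters.

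**Keywords:** Constrained clustering; Split; Graph minors; Dichotomy; Steiner forest.

## 1 Introduction

The split of a partition measures how well its clusters are separated. Without constraints, it is maximized by single linkage (Delattre and Hansen 1980). When the entities are regions of a map, one usually also requires each cluster to be connected in a contiguity graph $H$. Hansen *et al.* (2003) showed that the problem then becomes strongly NP-complete, even for planar $H$, and solved it in $\Theta(N^2)$ time on trees. Ladders were studied by Lari (2002). In the reduction of Hansen *et al.* the number $M$ of clusters grows with the instance, whereas, as they point out, users mostly want few clusters. We ask here which contiguity graphs make the problem hard when $M$ is fixed.

Later results are found under another name. For a given threshold on the split, the problem amounts to finding a Steiner forest with at most $N-M$ edges. Gassner (2010) solved the Steiner forest problem on outerplanar graphs and proved its weighted version NP-hard for treewidth 3. Bateni, Hajiaghayi and Marx (2011) solved it for treewidth 2. Their hardness proof for treewidth 3 uses a budget of $N-2$ edges, so it already applies to two clusters. Graphs with a bounded vertex cover are tractable (Bodlaender *et al.* 2023; Feldmann and Lampis 2024). Most recently, Eagling-Vose *et al.* (2026) classified the problem on the classes defined by one connected forbidden subgraph. To our knowledge, no classification was available for a fixed number of clusters.

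We give one for all minor-closed classes when $M=2$, and for all minor-closed classes omitting some $K_{3,k}$ when $M\ge3$. The latter condition holds for graphs drawn in the plane or on any fixed surface. In these cases, eight sequences of graphs account for all the hardness. The first is essentially that of Bateni, Hajiaghayi and Marx. The main work lies in showing that a polynomial algorithm exists as soon as one graph of each sequence is excluded. For instance, the problem is polynomial for every fixed $M$ on graphs without a $K_{2,k}$ minor. The boundary differs from that of the Steiner forest problem: some classes on which the latter is NP-complete are tractable for two clusters.

Several of our tools are borrowed. The closure properties of Boolean relations are those of Schaefer (1978). We combine the linked tree decompositions of Thomas (1990) with Ramsey's theorem, in the manner of Oporowski, Oxley and Thomas (1993). The bands of Section 4 resemble the fans and strips of Ding (2017). Enumerating the pattern of a solution on a bounded vertex set is also a step in the algorithms of Eagling-Vose *et al.* (2026).

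Section 2 states the classification and proves its hardness part. Section 3 relates closure properties of connected bipartitions to small excluded minors. Section 4 uses these properties to decompose an arbitrary connected partition. The algorithm follows in Section 5, and Section 6 lists what remains open.

## 2 Problem statement and complexity

Let $H=(V,E)$ be a connected graph on $N$ entities, with dissimilarities $d_{uv}=d_{vu}\ge0$. A set of vertices is *connected* if the subgraph it induces is connected, and its *components* are those of this subgraph. A *connected $M$-partition* is a partition of $V$ into $M$ nonempty connected clusters. Its *split* is the least $d_{uv}$ with $u,v$ in different clusters.

A *minor* of a graph is obtained by deletions and edge contractions. The connected set contracted to a vertex of the minor is the *branch set* of that vertex. For a minor-closed class $\mathcal G$ and a fixed $M\ge2$, we consider:

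CONNECTED MAX SPLIT$(M,\mathcal G)$

**Instance:** A connected graph $H\in\mathcal G$; rational dissimilarities; a threshold $s$.

**Question:** Does $H$ have a connected $M$-partition of split at least $s$?

Call *groups* the components of the graph on $V$ whose edges are the pairs with $d_{uv}<s$. The split is at least $s$ exactly when each group lies within one cluster.

**Definition 1** *Let $\Gamma$ be a graph with distinguished vertices $a,a',b,b'$, its* corners, *where $a=a'$ and $b=b'$ are allowed. A set $S$ of vertices is* admissible *if it contains $a,a'$, avoids $b,b'$, and both $S$ and its complement are connected. If an admissible set exists, $\Gamma$ is a* gadget.

The *mirror* $\bar\Gamma$ is obtained by exchanging the names $a,a'$ with $b,b'$. The *product* $\Gamma\Gamma'$ is obtained from disjoint copies by identifying $a',b'$ of $\Gamma$ with $a,b$ of $\Gamma'$. Its corners are $a,b$ of $\Gamma$ and $a',b'$ of $\Gamma'$. Table 1 lists the gadgets we need.

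| Gadget | Equal corners | Edges |
|---|---|---|
| $\theta$ | $a=a'$, $b=b'$ | $x$ and $y$ are each joined to $a,b,c$ |
| $\lambda$ | $b=b'$ | $x$ and $y$ are each joined to $a,a',b,c$ |
| $\pi_r$ ($r=2,3$) | $b=b'$ | $x_1,\dots,x_r$ are each joined to $a,a',b$ |
| $\iota$ | $a=a'$, $b=b'$ | $ax,\ xy,\ yb$ |
| $\chi$ | none | $aa',\ ab',\ ba',\ bb'$ |
| $\chi^+$ | none | those of $\chi$, any one being subdivided by a vertex $c$ |

Table 1: The basic gadgets

For $n\ge1$, define
$$L^1_n=\theta^n,\quad L^2_n=\lambda^n,\quad L^3_n=(\chi\iota\chi)^n,\quad L^4_n=(\chi\pi_2\chi)^n,\quad L^5_n=(\chi\chi^+\chi)^n,$$
$$L^6_n=\pi_3^n\,\bar\pi_2^n,\qquad L^7_n=\pi_3^n(\chi\chi)^n .$$
Let $L^8_n$ be defined like $L^7_n$, except that the corner $b'$ of $\pi_3^n$ is identified with the corner $b'$ of $(\chi\chi)^n$ instead of $b$.

By the symmetry of $\chi$, the gadget $\chi\chi^+\chi$ does not depend on the subdivided edge, and $\chi\bar\pi_2\chi$ is isomorphic to $\chi\pi_2\chi$. We call *blocks* the copies of the gadgets raised to the power $n$. A block can be removed by contracting an admissible set and its complement, and deleting the edge left between them. Thus $L^i_n$ is a minor of $L^i_{n+1}$.

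**Theorem 1** *Let $\mathcal G$ be a minor-closed class and let $M\ge2$ be fixed.*

*(a) If, for some $i$, $\mathcal G$ contains $L^i_n$ for all $n$, then* CONNECTED MAX SPLIT$(M,\mathcal G)$ *is strongly NP-complete, even with dissimilarities in $\{0,1\}$.*

*(b) Suppose that $\mathcal G$ omits a graph from each of the eight sequences, and that either $M=2$ or $\mathcal G$ omits some $K_{3,k}$. Then a connected $M$-partition of maximum split can be found in polynomial time.*

**Proof of (a):** Membership in NP is immediate. We use the following theorem of Schaefer (1978). Consider a finite set of Boolean relations and the four coordinatewise operations $\wedge$, $\vee$, majority (written maj) and $u+v+w \bmod 2$. If no one of these operations preserves all the relations, then satisfiability of conjunctions of these relations, applied to variables and constants, is NP-complete.

The indicator vectors of the admissible sets of a block form a relation on its non-corner vertices. Let
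$$\rho=\{(u,v,w)\in\{0,1\}^3: w=u\text{ or }w=v\}.$$
The relation of $\theta$ on $(x,y,c)$ is $\rho$, and that of $\lambda$ is $\rho\setminus\{(0,0,0)\}$.

In a block $\chi\Gamma\chi$, denote the corners of the middle factor by $\alpha,\alpha',\beta,\beta'$. An admissible set contains exactly one of $\alpha,\beta$ and exactly one of $\alpha',\beta'$. One then checks that the relation has $\rho$ as its projection:

- on $(\alpha,y,x)$ for $\Gamma=\iota$;
- on $(x_1,x_2,\alpha)$ for $\Gamma=\pi_2$;
- on $(\alpha,\alpha',c)$ for $\Gamma=\chi^+$, with $c$ subdividing $\alpha\alpha'$.

None of the four operations preserves $\rho$ or $\rho\setminus\{(0,0,0)\}$. Indeed, their sizes are not powers of 2, and neither contains
$$(1,0,1)\wedge(0,1,1)\quad\text{or}\quad(1,0,0)\vee(0,1,0)=\mathrm{maj}\big((1,0,0),(0,1,0),(1,1,1)\big).$$
For $i\ge6$, the relation of $\pi_3$ is $x_1\vee x_2\vee x_3$, which is preserved only by $\vee$. The relations of $\bar\pi_2$ and $\chi\chi$ are $\neg x_1\vee\neg x_2$ and disequality, which $\vee$ does not preserve. Schaefer's theorem therefore applies in all eight cases.

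Take a formula over the relevant relations. If there are two relations, add constraints on new variables so that both occur equally often. Write every constraint twice, and assign the constraints bijectively to the blocks of $L^i_n$, for the appropriate $n$. Label each non-corner vertex by the variable or constant in its position. Label the corners $a,a'$ of all blocks by 1, and their corners $b,b'$ by 0. Set $d_{uv}=0$ for equal labels, $d_{uv}=1$ otherwise, and $s=1$.

Each variable occurs in two blocks, so every cluster of a connected partition of split 1 contains a corner. There are thus at most two clusters, one containing the label 1 and the other the label 0. The corners with a given label are strung in a line along the blocks. Hence a path within one of the two clusters which leaves a block can only return through the same corner. Both clusters are therefore connected if and only if the first has an admissible trace on every block. This proves the result for $M=2$.

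For $M>2$, attach $M-2$ new vertices, each with a new label, at the corner $a$ of the first block. Let them form a star with that corner if $i=1$, and a path otherwise. At most $M-2$ clusters avoid $L_n^i$, so $M$ clusters can be reached exactly when the formula is satisfiable.

The new graph is a minor of $L^i_{n+M-2}$. In each of the first $M-2$ blocks, take an admissible set with at least two vertices and reduce it to an edge. Contract its complement, and delete the edges between the two. Then remove the surplus blocks of the second kind, if any. ∎

Part (b) is proved in Sections 3 to 5.

**Remark 1.** By Euler's formula, the graphs on a fixed surface omit some $K_{3,k}$. Theorem 1 thus classifies all minor-closed classes of such graphs, for every fixed $M$. For planar classes only $L^1,\dots,L^5$ matter, since $\pi_3$ is $K_{3,3}$.

**Remark 2.** The graph $K_{2,k}$ is a minor of $K_{3,k}$ and of each $L^i_k$. Hence, for all fixed $M$ and $k$, the problem is polynomial on graphs with no $K_{2,k}$ minor.

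**Remark 3.** Consider the graphs in which deleting at most $k$ vertices leaves components of size at most 2. This class is minor-closed. It omits a graph of each sequence, as these contain arbitrarily many disjoint three-vertex paths. So it is tractable for $M=2$. For $k=3$, Eagling-Vose *et al.* (2026, Theorem 27) prove that the Steiner forest problem is NP-complete on it, with a budget of $N-3$ edges. This is the case $M=3$, so the hypothesis on $K_{3,k}$ cannot simply be deleted from (b), unless P = NP.

## 3 Some basic properties of gadgets

A gadget $\Gamma$ *contains* a gadget $\Gamma'$ if $\Gamma'$ is a minor of $\Gamma$ in which the branch set of each corner includes the corner of $\Gamma$ with the same name. For example, $\theta$ contains $\iota$, and $\lambda$ contains $\pi_2$. We show that the gadgets of Table 1 explain every failure of closure under $\wedge$, $\vee$ and maj.

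**Proposition 1** *Let $S_1,S_2$ be admissible sets of $\Gamma$.*

*(i) If $S_1\cap S_2$ includes a path from $a$ to $a'$, and $\Gamma$ contains neither $\theta$ nor $\bar\lambda$, then $S_1\cap S_2$ is admissible.*

*(ii) If some path from $b$ to $b'$ avoids $S_1\cup S_2$, and $\Gamma$ contains neither $\theta$ nor $\lambda$, then $S_1\cup S_2$ is admissible.*

**Proof:** Statement (ii) is (i) for the mirror. In (i), the complement of $I=S_1\cap S_2$ is connected, so only the connectivity of $I$ is in question.

Take a counterexample with the fewest vertices. No edge has both ends in exactly the same sets among $S_1,S_2$, since it could be contracted. Hence $a=a'$, and the sets $I$, $S_1\setminus S_2$, $S_2\setminus S_1$ and $O=V(\Gamma)\setminus(S_1\cup S_2)$ are independent. Moreover $|I|\ge2$.

Let $u\in S_1\setminus S_2$. As the complement of $S_2$ is connected, $u$ has a neighbour $z\in O$. The component $S_1'$ of $a$ in $S_1\setminus\{u\}$ is therefore admissible. If $S_1'\cap S_2$ were disconnected, contracting $uz$ would give a smaller counterexample. So $S_1'\cap S_2=\{a\}$, that is, $u$ separates $a$ from $I\setminus\{a\}$ in $S_1$.

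A shortest path in $S_1$ from $a$ to $I\setminus\{a\}$ has one internal vertex. Consequently $S_1\setminus S_2$ is a single vertex $x$. Since $S_1$ and the complement of $S_2$ are connected, $x$ is adjacent to all of $I\cup O$. Likewise $S_2\setminus S_1$ is a single vertex $y$ adjacent to all of $I\cup O$. With any $c\in I\setminus\{a\}$, we obtain $\theta$ if $b=b'$ and $\bar\lambda$ otherwise. ∎

**Proposition 2** *Suppose that $\Gamma$ does not contain $\chi$, and let $S$ be an inclusion-minimal admissible set. Let $P$ and $Q$ be disjoint paths starting at $a$ and $b$ respectively, and ending at $a',b'$ in either order. Then $Q$ avoids $S$.*

**Proof:** Let $T$ be the complement of $S$, and call *contact* a vertex of $S$ with a neighbour in $T$. A contact $u$ lies on every path from $a$ to $a'$ in $S$. Otherwise the component of $S\setminus\{u\}$ containing such a path would be a smaller admissible set. Fix one such path $P_0$ and order the contacts along it.

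Suppose that $Q$ meets $S$, first at $w$, and let $B$ be the part of $Q$ before $w$. Then $b'\notin B$. Let $B'$ be the component of $b'$ in $T\setminus B$, and let $B^\circ=T\setminus B'$. The set $B^\circ$ is connected, contains $b$, and is adjacent to $B'$. Let $z$ be the last contact adjacent to $B^\circ$. It is $w$ or comes after $w$.

No contact before $z$ is adjacent to $B'$. Otherwise, cutting $P_0$ just before $z$ would give two branch sets which form $\chi$ with $B^\circ$ and $B'$.

Let $Y$ be the union of $B^\circ\setminus B$ and the component of $a$ in $S\setminus\{z\}$, the latter being empty if $z=a$. The contacts in $Y$ are exactly those before $z$. Hence all neighbours of $Y$ outside $Y$ belong to $B\cup\{z\}$. Also $a,w\in Y\cup\{z\}$, while $a',b'\notin Y$.

Now $P$ and the part of $Q$ starting at $w$ both avoid $B$. They must therefore both contain $z$, a contradiction. ∎

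**Proposition 3** *Suppose that $\Gamma$ contains none of $\theta,\lambda,\bar\lambda,\chi$. Then its admissible sets are closed under $\wedge$ if it does not contain $\pi_2$, under $\vee$ if it does not contain $\bar\pi_2$, and under* maj *if it contains neither $\pi_3$ nor $\bar\pi_3$.*

**Proof:** Write $[S_1,\dots,S_r]$ for the set of vertices lying in at least two of $S_1,\dots,S_r$. We show, for $r\in\{2,3\}$, that this set is connected when the $S_i$ are admissible and $\Gamma$ does not contain $\pi_r$. Applied to $\Gamma$ and $\bar\Gamma$, this gives all three assertions.

Choose a minimal admissible set $S_i^0\subseteq S_i$, and a path $Q_i$ from $b$ to $b'$ avoiding $S_i$. By Proposition 2, each $Q_i$ avoids every $S_j^0$. By Proposition 1(ii), any nonempty union of the $S^0_j$ is admissible. Let $O$ be the complement of the union of them all, and let $K$ be the component of $a$ in $[S_1^0,\dots,S_r^0]$.

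We claim that $a'\in K$. If not, take for each $i$ a path from $a$ to $a'$ in $S_i^0$, and let $u_i$ follow its last vertex in $K$. Then $u_i$ belongs to the set $E_i$ of vertices lying in $S_i^0$ only. Let $U_i$ be its component in $E_i$. The complement of $\bigcup_{j\ne i}S^0_j$ is $O\cup E_i$ and is connected, so $U_i$ is adjacent to $O$.

After its last vertex in $U_i$, the $i$th path reaches $a'$ while avoiding $K$, $O$ and all the $U_j$. Let $K'$ be the union of these $r$ final segments. Then $K,K',O,U_1,\dots,U_r$ are the branch sets of a $\pi_r$. This proves the claim.

The complement of $[S_1^0,\dots,S_r^0]$ is the union of the connected sets $O\cup E_i$. Every component of $[S_1^0,\dots,S_r^0]$ other than $K$ is adjacent to it. Hence $K$ is admissible.

As $K$ avoids $Q_i$, Proposition 1(ii) shows that $S_i\cup K$ is admissible. By Proposition 1(i), each set $(S_i\cap S_j)\cup K$ with $i\neq j$ is then connected. The union of these sets is $[S_1,\dots,S_r]$. ∎

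The next result allows $\chi$ to occur.

**Proposition 4** *If $\Gamma$ contains none of $\iota,\pi_2,\bar\pi_2$ and none of the four versions of $\chi^+$, then its admissible sets are closed under* maj.

**Proof:** Call a set *splitting* if it contains exactly one of $a,b$ and exactly one of $a',b'$, and both it and its complement are connected. We prove by induction on $|V(\Gamma)|$ that the splitting sets are the solutions of a system of equalities and disequalities between pairs of Boolean variables. Fixing the values of the corners then gives a relation closed under maj.

Suppose first that $\Gamma$ does not contain $\chi$. By Proposition 2, there are no disjoint paths from $a$ to $b'$ and from $b$ to $a'$. So the splitting sets are the admissible sets and their complements. Our hypothesis also excludes $\theta,\lambda,\bar\lambda$. Proposition 3 thus gives a least admissible set $S^0$ and a greatest one $S^1$. Let $T^0$ be the complement of $S^1$.

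Each component $C$ of $S^1\setminus S^0$ is adjacent to both $S^0$ and $T^0$. Since $\iota$ is excluded, all edges leaving $C$ have the same end in $C$. An admissible set must therefore include $C$ or avoid it, and these choices can be made independently. The required system says that the variables are constant on $S^0$, on $T^0$ and on each $C$, and differ between $S^0$ and $T^0$.

Suppose next that $\Gamma$ contains $\chi$. Extend the branch sets $A,A',B,B'$ of $a,a',b,b'$ to a partition of $V(\Gamma)$ into connected sets.

All edges from $A$ to $A'\cup B'$ have the same end $\alpha$ in $A$. Otherwise $A$ has two distinct vertices, one adjacent to $A'$ and the other to $B'$. In a spanning tree of $A$ rooted at $a$, one of them is not an ancestor of the other. Making its subtree a new branch set produces $\chi^+$.

Define $\alpha',\beta,\beta'$ in the same way. The edges between $A\cup B$ and $A'\cup B'$ are exactly $\alpha\alpha',\alpha\beta',\beta\alpha',\beta\beta'$. The sets $A\cup B$ and $A'\cup B'$ induce smaller gadgets contained in $\Gamma$, with corners $a,\alpha,b,\beta$ and $\alpha',a',\beta',b'$.

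A splitting set of $\Gamma$ and its complement must each contain one of the four edges, hence exactly one. Thus a set is splitting in $\Gamma$ if and only if its traces are splitting in the two smaller gadgets. The induction hypothesis completes the proof. ∎

## 4 Decomposition of a connected partition

In this section $H$ has none of $L^1_k,\dots,L^8_k$ as a minor, nor $K_{3,k}$ if $M\ge3$. Under the hypotheses of Theorem 1(b), a single $k$ serves for the whole class.

Fix a connected $M$-partition, viewed as a colouring $\sigma:V\to\{1,\dots,M\}$. Choose a spanning tree and a vertex, called a *seed*, in each cluster. Let $F$ be the forest formed by these trees.

### 4.1 Local relations

Let $D$ be a connected set without seeds. Denote by $\partial D$ the set of its neighbours outside $D$, and by $H_D$ the graph on $D\cup\partial D$ formed by the edges which meet $D$. A *demand* of $D$ is a pair of vertices of $\partial D$ joined by a path of $F$ whose interior is nonempty and lies in $D$.

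Let $R(D)$ be the set of colourings of $H_D$ which agree with $\sigma$ on $\partial D$ and in which:

- every vertex of $D$ is joined to $\partial D$ by a monochromatic path;
- the two vertices of every demand are joined by a monochromatic path.

The restriction of $\sigma$ belongs to $R(D)$. If the colours on $\partial D$ are exactly $A<B$, we say that $D$ has *type* $AB$. We then view $R(D)$ as a Boolean relation, with $A$ as 1 and $B$ as 0.

Suppose that an operation $f_{AB}\in\{\wedge,\vee,\mathrm{maj}\}$ is chosen for each pair of colours. A connected set $D$ is *good* if it has no seed, and either $\partial D$ is monochromatic or $D$ has some type $AB$ and $R(D)$ is closed under $f_{AB}$.

**Theorem 2** *There is a number $\xi$, depending only on $k$ and $M$, such that for some choice of the $f_{AB}$ and some $X\subseteq V$ with $|X|\le\xi$, all components of $V\setminus X$ are good.*

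The operations are chosen in Section 4.2, and the set $X$ in Section 4.3.

### 4.2 Bands

A *cell* is a set $D$ of type $AB$ with $\partial D=\{a,a',b,b'\}$, where $a,a'$ have colour $A$ and $b,b'$ have colour $B$. These are its corners, and again $a=a'$ and $b=b'$ are allowed. Its *rails* are the paths of $F$ from $a$ to $a'$ and from $b$ to $b'$.

Let $\Gamma(D)$ be obtained from $H_D$ by identifying $a$ with $a'$ unless they form a demand, and likewise $b$ with $b'$. The members of $R(D)$ correspond exactly to the admissible sets of $\Gamma(D)$.

A *band* is a sequence of cells $D_1,D_2,\dots$ of the same type such that:

- no cell meets another cell or its rails;
- some path of $F$ contains the corners $a_1,a_1',a_2,a_2',\dots$ in this order, and another contains $b_1,b_1',b_2,b_2',\dots$ in this order. Consecutive terms may coincide.

A subsequence of a band is a band.

**Proposition 5** *There is a number $p$, depending only on $k$, with the following property. For each pair $A<B$ one can choose $f_{AB}$ so that every band of $p$ cells of type $AB$ has a good cell.*

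**Proof:** We first describe the minors produced by one band or by two.

*One band.* Let $\mathcal D$ be a family of cells of type $AB$, none of which meets another one or its rails. Delete these cells from the tree of colour $A$, and contract each remaining subtree to a vertex. A path of $F$ can cross a cell only along a demand. So if each cell with a demand of colour $A$ is regarded as an edge between its corners $a$ and $a'$, we obtain a tree $\tau_A$. For any other cell, the rail of colour $A$ avoids all of $\mathcal D$, so $a$ and $a'$ fall in the same vertex of $\tau_A$. Define $\tau_B$ likewise.

The cells and the vertices of $\tau_A,\tau_B$ form a minor of $H$, in which each cell $D$ with its corners forms $\Gamma(D)$. If $\mathcal D$ is a band, this minor is the product of its gadgets.

*Two bands.* Consider two long bands of type $AB$, and let $n>26$. Say that a cell $D$ of the first and a cell $D'$ of the second *conflict* if one meets the other or its rails. If $D'$ meets $D$ or its rails, one of the following holds:

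- $D'$ contains a corner of $D$. This happens for at most four $D'$ per $D$.
- $D'\subseteq D$. This happens for at most one $D$ per $D'$.
- A rail of $D$ of positive length contains a corner of $D'$. This happens for at most eight $D$ per $D'$.

Hence $n$ cells from each band give at most $26n<n^2$ conflicts.

For a pair not in conflict, record the following for each of its two cells and each colour: whether the cell has a demand of that colour and, if so, whether the other cell's rail lies in $F$ on the side of the primed or of the unprimed corner. By the bipartite Ramsey theorem, if the bands are long enough, we can keep $n$ cells of each so that no pair conflicts and all pairs have the same record.

Apply the construction above to these $2n$ cells. Each edge of $\tau_A$ coming from one band has all the $A$-coloured corners of the other band on one side. So the path of $\tau_A$ through the corners of one band uses no edge of the other, and each band again gives the product of its gadgets.

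The two paths contain all edges of $\tau_A$, so they share exactly one vertex. Since the recorded side is the same for all cells of a band, this vertex is an end of both paths. The same holds in $\tau_B$. Thus $H$ has a minor formed by the two products, with one of $a,a'$ in the first identified with one of $a,a'$ in the second, and similarly for $b,b'$.

*Choice of $f_{AB}$.* Suppose that, for each of the three operations, there is a band of $p$ cells of type $AB$ whose relations all fail to be closed under it. We reach a contradiction for large $p$.

By Propositions 3 and 4, each gadget in the band for maj contains one of $\theta,\lambda,\bar\lambda,\pi_3,\bar\pi_3$, or else contains both $\chi$ and one of $\iota,\pi_2,\bar\pi_2,\chi^+$. Pass to a long subsequence on which the same case occurs. Except in the cases $\pi_3$ and $\bar\pi_3$, the product of $3k$ of these gadgets has one of $L^1_k,\dots,L^5_k$ as a minor. Exchanging the roles of the two colours if necessary, we may therefore assume that they all contain $\pi_3$.

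By Proposition 3, each gadget in the band for $\vee$ contains $\theta,\lambda,\bar\lambda,\bar\pi_2$ or $\chi$. Each of the first three occurs fewer than $k$ times. So there is a long subsequence whose gadgets all contain $\bar\pi_2$, or all contain $\chi$.

Combine these two bands, with $n\ge2k$. The products $\pi_3^n$, $\bar\pi_2^n$ and $\chi^n$ are symmetric under reversal. We therefore obtain $L^6_k$ as a minor in the first case, and $L^7_k$ or $L^8_k$ in the second. ∎

### 4.3 Proof of Theorem 2

Choose the $f_{AB}$ by Proposition 5. Since $L^1_k$ is planar, $H$ has treewidth less than some $\omega$ depending only on $k$ (Robertson and Seymour 1986).

By the theorem of Thomas (1990), $H$ has a tree decomposition with bags $W_t$ of size at most $\omega$ which is *linked*: if all bags on the tree path from $t$ to $t'$ have size at least $q$, then $q$ disjoint paths join $W_t$ to $W_{t'}$. Root the tree, and duplicate nodes so that each has at most two children. This preserves linkedness. Let $V_t$ be the union of the bags at or below $t$, and let $U_t=V_t\setminus W_t$.

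Let $c(t)$ be the least size of a set $Y\subseteq U_t$ such that all components of $U_t\setminus Y$ are good. It suffices to bound $c$ at the root, since we can then take $X=W_t\cup Y$ there. We assume that this value is very large in terms of $k$ and $M$, and derive a contradiction.

**Step 1. A sequence of bags of equal size.** If $t$ has children, $c(t)$ is at most $2\omega$ plus the sum of their values. Put $h(t)=\log_2(c(t)+2\omega)$. Descend from the root, always to a child of largest value. Then $h$ decreases by at most 1 at each step, and ends at $\log_2 2\omega$.

Call nodes $t_0,\dots,t_m$, in this order on that path, a *regular sequence* if their bags have the same size, no bag between them is smaller, and $h(t_i)\le h(t_{i-1})-1$ for all $i\ge1$.

Given $m$, we show by downward induction on $q$ that there is a number $g_q$ with the following property: a subpath whose bags all have size at least $q$, and along which $h$ drops by more than $g_q$, contains a regular sequence. For $q=\omega+1$ there is no such subpath, and we take $g_q=0$.

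For smaller $q$, write $g=g_{q+1}$ and take $g_q=(m+1)(g+4)$. Let $h_0$ be the initial value of $h$ on the subpath, and put $\ell_i=h_0-1-i(g+4)$ for $0\le i\le m$. Consider the first node with $h<\ell_i-g-2$, and the last node before it with $h>\ell_i$. Strictly between them, $h$ stays in $[\ell_i-g-2,\ell_i]$ and drops by more than $g$. If no bag there has size $q$, the induction hypothesis applies. Otherwise choose there a node $t_i$ whose bag has size $q$. The nodes so chosen occur in order and form a regular sequence.

We may thus assume that there is a regular sequence with $m$ as large as we wish. Call $\Sigma_i=U_{t_{i-1}}\setminus V_{t_i}$ its $i$th *section*. All outside neighbours of $\Sigma_i$ lie in $W_{t_{i-1}}\cup W_{t_i}$.

*Every section has a component which is not good.* Otherwise $c(t_{i-1})\le c(t_i)+\omega$, contrary to $h(t_i)\le h(t_{i-1})-1$. This also applies to every subsequence, since subsequences are regular.

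**Step 2. Paths through the sections.** Let $q$ be the common size of the bags $W_{t_i}$. Take disjoint paths $P_1,\dots,P_q$ from $W_{t_0}$ to $W_{t_m}$. Each $P_j$ meets each $W_{t_i}$ in exactly one vertex $w^j_i$, and runs from $w^j_{i-1}$ to $w^j_i$ through $\Sigma_i$.

For $i<i'$, let $H(i,i')$ be the subgraph induced by $V_{t_i}\setminus U_{t_{i'}}$. Two of the paths are *tied* in $H(i,i')$ if this graph has a path between them whose interior avoids $P_1,\dots,P_q$.

By Ramsey's theorem we may pass to a long subsequence, renumbered and with the paths truncated, in which:

- each $P_j$ is either a single vertex, or *moving*, meaning that all its $w_i^j$ are distinct;
- the colour of $w^j_i$ does not depend on $i$;
- the same pairs of paths are tied in all the $H(i,i')$.

Let $Z$ be the set of vertices forming the single-vertex paths, and write $H_i=H(i-1,i)$.

*A moving path is tied to at most one other path*, which we call its *partner*. Indeed, suppose that a moving $P_j$ is tied to two paths. Use those as the branch sets of $a$ and $b$. For $\ell=1,\dots,k$, form the branch set of a vertex $x$ from $P_j\cap H_{5\ell-4}$ and the interiors of the two tying paths in $H_{5\ell-4}$. Form that of $y$ in the same way in $H_{5\ell-1}$, and use the part of $P_j$ between them for $c$. This gives $L^1_k$ as a minor, which is excluded.

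Consequently:

$(*)$ *If $D$ is a component of a section and $\partial D$ meets a moving path $P_j$, then $\partial D$ lies on $P_j$ and its partner, if any.*

To see this, join the vertex on $P_j$ to any other vertex of $\partial D$ through $D$. The paths met in succession are tied. Only the last can be a single vertex, since $D$ avoids $Z$. So no third path is met.

**Step 3. Components attached only to $Z$.** Choose in each section a component $D_i$ which is not good. At most $M$ of them contain a seed. Among the others, only boundedly many have $\partial D_i\subseteq Z$, for the following reasons.

Fewer than $\omega$ of these have a demand, since $F$ has no cycle. If $\partial D_i$ carries three colours, then $M\ge3$ and $K_{3,k}$ is excluded, so this happens fewer than $k\omega^3$ times.

Each remaining $D_i$ has some type $AB$ and no demand. Identifying the vertices of $\partial D_i$ of each colour turns $H_{D_i}$ into a gadget with $a=a'$ and $b=b'$, whose admissible sets correspond to $R(D_i)$. A relation closed under $\wedge$ and $\vee$ is closed under maj, so $R(D_i)$ is not closed under both. This gadget cannot contain $\lambda$ or $\bar\lambda$. By Proposition 1, it contains $\theta$.

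Suppose that $k$ such components have the same type $AB$. As they have no demands, deleting them leaves the trees of colours $A$ and $B$ connected. Contracting these two trees gives $L^1_k$ as a minor. So there are fewer than $k$ of each type.

**Step 4. A long band.** By Step 3 and $(*)$, there is a moving path $P_j$ such that many of the $D_i$ have no seed and have $\partial D_i$ on $P_j$ and its partner. They are not good, so the partner exists and its bag vertices differ in colour from those of $P_j$. These $D_i$ are therefore cells of one type. We order their corners along the two paths.

Write $w_i=w_i^j$. For $0<i<m$, follow a path of $F$ from $w_i$ until it next meets one of the bags $W_{t_0},\dots,W_{t_m}$. It is an edge of $H_i$ or $H_{i+1}$, or it crosses one component of $\Sigma_i$ or $\Sigma_{i+1}$. By Step 2 it ends on $P_j$ or its partner. By its colour, it ends at $w_{i-1}$ or $w_{i+1}$.

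Now let $1<i<m$. If the path of $F$ from $w_{i-1}$ to $w_i$ is not an edge and does not have its interior in $\Sigma_i$, then it begins by visiting $w_{i-1},w_{i-2},\dots,w_0$ and ends by visiting $w_m,\dots,w_{i+1},w_i$. In that case all other consecutive pairs are joined within their own sections. So at most one index $i$ is exceptional. The same holds for the partner, if it is moving.

Discard the first and last sections and the at most two exceptional ones. At most three intervals of sections remain. In each, the paths of $F$ between consecutive bag vertices concatenate into one path for each of the two colours, and the rails of $D_i$ lie in $H_i$. Our cells in such an interval therefore form a band. For large $m$, one of these bands has $p$ cells, none of them good. This contradicts Proposition 5. ∎

## 5 An exact algorithm for a fixed number of clusters

### 5.1 Informal description

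Theorem 2 shows that little has to be known about a solution in order to recover an equally good one. We enumerate the operations $f_{AB}$, the set $X$, its colouring, and the demands of the components of $V\setminus X$. Since $F$ has no cycle, fewer than $|X|$ components have a demand.

These data determine every $R(D)$. What remains is one Boolean satisfiability problem for each pair of colours, and each is of a tractable kind.

The relations $R(D)$ may be exponentially large. We only need to decide whether a partial colouring extends to a member of $R(D)$. This property is expressed by a monadic second-order formula of bounded length, and $H$ has bounded treewidth. It can therefore be tested in polynomial time (Courcelle 1990).

### 5.2 Formal description

**Algorithm FIXEDSPLIT$(s)$**

**Step 1. Enumeration**
Compute the groups for the threshold $s$. Carry out Steps 2 to 4 for every choice of the $f_{AB}$, of a set $X$ with $|X|\le\xi$, of a colouring of $X$, and of demands for at most $\xi$ components of $V\setminus X$. If no choice succeeds, answer NO.

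**Step 2. Lists**
Give each vertex of $X$ its colour as a list. Give each vertex of a component $D$ the list of colours on $\partial D$. Abandon the choice if a list has more than two colours. Intersect the lists within each group, and abandon the choice if a list becomes empty. A vertex whose list has one colour is *prescribed*.

**Step 3. Boolean problems**
For each pair $AB$, colour the components of type $AB$ subject to the relations $R(D)$, the prescribed colours, and equality within groups, as follows.

- If $f_{AB}=\mathrm{maj}$, replace each $R(D)$ by its projections on at most two vertices. Solve the resulting 2-satisfiability problem (Aspvall, Plass and Tarjan 1979).
- If $f_{AB}=\wedge$, let $Y$ be the set of vertices prescribed to be 1. As long as possible, add to $Y$ a vertex sharing a group with a vertex of $Y$, or a vertex $v\in D$ such that no member of $R(D)$ is 1 on $Y\cap D$ and 0 at $v$. Give the value 1 exactly to $Y$.
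- If $f_{AB}=\vee$, do the same with 0 and 1 exchanged.

**Step 4. Test**
If the result is a connected $M$-partition of split at least $s$, output it and stop.

**Proof of Theorem 1(b):** There are $N^{O(\xi)}$ choices, each handled in polynomial time. Step 4 ensures that any output is correct. Suppose that a solution $\sigma$ exists, and consider the choice which Theorem 2 provides for it.

All components are good, so the choice survives Step 2. A group which is not prescribed lies entirely in components of a single type. The problems of Step 3 are therefore independent, and $\sigma$ solves each of them.

Step 3 finds a solution of each. For maj, this holds because a relation closed under a majority operation is determined by its projections on at most two coordinates (Baker and Pixley 1975). For $\wedge$, the colouring $\sigma$ has value 1 on $Y$ throughout the process, so no prescribed 0 is violated. At the end, the colouring of each $D$ is the conjunction of all members of $R(D)$ which are 1 on $Y\cap D$. This family is nonempty, so its conjunction belongs to $R(D)$. The case of $\vee$ is symmetric.

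Let $\sigma'$ be the resulting colouring. It is constant on groups and agrees with $\sigma$ on $X$. As $X$ contains all the seeds, $\sigma'$ uses all $M$ colours.

Two vertices of $X$ of the same colour are joined by a path of $F$. This path breaks into edges within $X$ and subpaths whose ends form demands. Its ends are therefore joined by a path which is monochromatic under $\sigma'$. Every other vertex is joined to $X$ by such a path. Hence $\sigma'$ is a connected $M$-partition of split at least $s$.

Finally, running the algorithm with each dissimilarity value as threshold gives a partition of maximum split. ∎

### 5.3 Remark on the complexity of the algorithm

The bound $\xi$ comes from the excluded planar minor theorem and from Ramsey's theorem, and is very large. The algorithm establishes polynomiality. It is not proposed as a practical substitute for the set covering method of Hansen *et al.* (2003).

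## 6 Conclusions

For two clusters, maximum split clustering under connectivity constraints is either polynomial or strongly NP-hard on every minor-closed class of contiguity graphs. Eight explicit sequences of graphs decide between the two cases. The same sequences decide for every fixed number of clusters on the minor-closed classes which omit some $K_{3,k}$, and these include all classes arising from maps on a fixed surface.

For $M\ge3$, we have not classified the classes which contain every $K_{3,k}$ but none of the eight sequences entirely. Remark 3 shows that further obstructions occur there. We also leave open whether the exponent of $N$ can be made independent of $M$ and of the class.
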